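\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\renewcommand{\arraystretch}{1.5}

\title{The Longstaff--Schwartz algorithm for L\'evy--Meixner systems:\\
A short proof of slow convergence, with corrected rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Gerhold [\textit{Ann. Appl. Probab.} \textbf{21}
(2011) 589--608] relates the number of paths to the number of regressors
in the Longstaff--Schwartz algorithm for the Meixner, Poisson, Gamma and
Pascal processes. We treat all four by one short induction on the
three-term recurrence of the regressors. This proves the convergence
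assertion of the theorem under a weaker hypothesis. It also shows that the
divergence assertion is false with the published exponents, and proves it
with the best possible ones.
\end{abstract}

\noindent\textit{Key words and phrases.} American options, Monte Carlo,
regression, L\'evy--Meixner systems, three-term recurrence.

\section{Introduction}

Pricing an option with early exercise by simulation requires estimates of
conditional expectations. The algorithm of Longstaff and Schwartz
\cite{LS} obtains them by regression, and its user has to decide how many
regressors a given number of paths can support.

Cl\'ement, Lamberton and Protter \cite{CLP} proved convergence with the
regressors held fixed. Glasserman and Yu \cite{GY} let the degree $K$ of
polynomial regressors grow with the number $N$ of paths, and found the
critical order of $K$ to be $\log N$ for Brownian motion and
$\sqrt{\log N}$ for geometric Brownian motion. See Kim \cite{Ki} for later
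work on their variant of the algorithm, and Stentoft \cite{St} and Zanger
\cite{Za} for error bounds under other assumptions. Gerhold \cite{Ge}
carried the question over to four jump processes, using the martingale
polynomials of Schoutens and Teugels \cite{Sc,ST}. His proof expands the
squares of these polynomials by means of explicit linearization
coefficients and estimates the resulting multiple sums case by case. We
know of no other proof, and of no published correction.

In this note we avoid the expansion. The three-term recurrence shows
directly that multiplying a polynomial of degree at most $K$ by a suitably
scaled regressor increases its $L^2$-norm by a factor of at most $c^K$.
Up to such a factor, the worst-case mean square error is therefore the
largest second moment of the payoff divided by $N$, and orthogonality
gives that moment.

The outcome differs from \cite[Theorem 4]{Ge} in an important respect.
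That theorem consists of a convergence assertion and a divergence
assertion. We prove the first in full, and strengthen it. \emph{The second
is false as printed, for each of the four processes.} We give a
counterexample and prove the assertion with the optimal exponents instead.

Section \ref{se:problem} formulates the problem, and Section \ref{se:LM}
lists the classical formulas we use. The main theorem and its entire proof
are in Section \ref{se:single}. Section \ref{se:exact} is a supplement,
not needed for that proof, which finds the exact constant in the two cases
where the critical order turns out to be $\log N$.

\section{The algorithm and its critical rates}\label{se:problem}

We keep the setting of \cite{Ge,GY}. Let $S_t$ be a L\'evy process, fix
dates $0<t_1<t_2$, and let
$\psi_n=(\psi_{n0},\dots,\psi_{nK})^{\mathrm T}$, $K\ge1$, be the
regressors at date $t_n$. The final payoff is assumed to have the form
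\[
 h_2(x)=\sum_{k=0}^K\beta_k\psi_{2k}(x).
\]
From $N$ independent paths $S^{(i)}$, the vector $\beta$ is estimated by
\[
 \hat\beta=\Psi_1^{-1}\,\frac1N\sum_{i=1}^N
 h_2(S^{(i)}_{t_2})\,\psi_1(S^{(i)}_{t_1}),
 \qquad
 \Psi_1=\E[\psi_1(S_{t_1})\psi_1(S_{t_1})^{\mathrm T}].
\]
Write $|\cdot|$ for the Euclidean norm and let $K$ depend on $N$. The two
assertions of \cite[Theorem 4]{Ge} are that, for any $\varepsilon>0$,
\begin{align}
 N\ge K^{(u+\varepsilon)K}\quad&\Longrightarrow\quad
 \lim_{N\to\infty}\sup_{|\beta|=1}\E[|\beta-\hat\beta|^2]=0,
 \label{eq:conv}\\
 N\le K^{(v-\varepsilon)K}\quad&\Longrightarrow\quad
 \lim_{N\to\infty}\sup_{|\beta|=1}\E[|\beta-\hat\beta|^2]=\infty.
 \label{eq:div}
\end{align}
Table \ref{ta:rates} compares the values of $(u,v)$ stated there with the
values $u=v=\sigma$ proved below. Its last column results from inverting
the estimates of Theorem \ref{thm:main}, except for the constants
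$4\log\rho$ and $4\log3$, which come from Proposition \ref{prop:exact}.

\begin{table}[ht]
\centering
\caption{Exponents and critical degrees}\label{ta:rates}
\begin{tabular}{lccc}
\hline
Process & $(u,v)$ in \cite{Ge} & $\sigma$ & Critical $K$ for $N$ paths\\
\hline
Meixner & $(8,8)$ & $0$ & $\log N/(4\log\rho)$\\
Standard Poisson & $(10,4)$ & $1$ & $\log N/\log\log N$\\
Gamma & $(8,8)$ & $0$ & $\log N/(4\log 3)$\\
Pascal & $(11,7)$ & $2$ & $\log N/(2\log\log N)$\\
\hline
\end{tabular}
\end{table}

\section{L\'evy--Meixner systems}\label{se:LM}

The regressors are $\psi_{nk}(x)=Q_k(x,t_n)$, with $Q_k$ as in Table
\ref{ta:systems}. These are exactly the basis functions of
\cite[Table 2]{Ge}. Here $P_k$, $C_k$, $L_k^{(\alpha)}$ and $M_k$ are the
Meixner--Pollaczek, Charlier, Laguerre and Meixner polynomials in their
standard normalizations. The parameters $0<\zeta<\pi$ and $0<q<1$ are
fixed, and $(t)_k$ is the rising factorial.

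\begin{table}[ht]
\centering
\caption{Processes, polynomials and squared norms}\label{ta:systems}
\begin{tabular}{lccc}
\hline
Process & Density or mass function of $S_t$ & $Q_k(x,t)$ & $w_k(t)$\\
\hline
Meixner &
$\frac{(2\sin\zeta)^{2t}}{2\pi\Gamma(2t)}e^{(2\zeta-\pi)x}|\Gamma(t+ix)|^2$
& $P_k(x;t,\zeta)$ & $(2t)_k/k!$\\
Poisson & $e^{-t}t^x/x!$ & $t^kC_k(x,t)$ & $t^kk!$\\
Gamma & $x^{t-1}e^{-x}/\Gamma(t)$ & $L_k^{(t-1)}(x)$ & $(t)_k/k!$\\
Pascal & $(1-q)^t(t)_xq^x/x!$ & $(t)_kM_k(x;t,q)$ & $q^{-k}(t)_kk!$\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Recurrence coefficients}\label{ta:rec}
\begin{tabular}{lccc}
\hline
Process & $A_k$ & $B_k$ & $D_k$\\
\hline
Meixner & $\frac{k+1}{2\sin\zeta}$ & $-(k+t)\cot\zeta$
 & $\frac{k+2t}{2\sin\zeta}$\\
Poisson & $-1$ & $k+t$ & $-t(k+1)$\\
Gamma & $-(k+1)$ & $2k+t$ & $-(k+t)$\\
Pascal & $-\frac{q}{1-q}$ & $\frac{k+(k+t)q}{1-q}$
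 & $-\frac{(k+1)(k+t)}{1-q}$\\
\hline
\end{tabular}
\end{table}

The polynomial $Q_k$ has degree $k$ in $x$, and $Q_0=1$. We use three
classical identities, namely the martingale property \cite{Sc,ST} and the
orthogonality and recurrence relations
\cite[Sections 9.7, 9.10, 9.12, 9.14]{KLS}:
\begin{align}
 \E[Q_k(S_t,t)\mid S_s]&=Q_k(S_s,s),\qquad 0<s<t,\label{eq:mart}\\
 \E[Q_k(S_t,t)Q_l(S_t,t)]&=w_k(t)\,\delta_{kl},\label{eq:orth}\\
 xQ_k&=A_kQ_{k+1}+B_kQ_k+D_{k-1}Q_{k-1}.\label{eq:rec}
\end{align}
The coefficients are listed in Table \ref{ta:rec}, and terms with index
$-1$ are zero. By \eqref{eq:orth}, the matrix $\Psi_1$ is diagonal. (This
includes the Gamma case. The tridiagonal matrix in \cite{Ge} arises from
formula (4.3) there, which belongs to the weight $x^te^{-x}$ and not to
the law of $S_t$.)

The tables show that for each $t>0$ there is a constant $\Lambda\ge1$ such
that, for all $k\ge0$,
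\begin{gather}
 \max\bigl\{|A_k|,\,|B_k|,\,\sqrt{A_kD_k}\bigr\}\le\Lambda(k+1),
 \qquad |D_k|\ge(k+1)/\Lambda,\label{eq:lin}\\
 \Lambda^{-k}k!^{\sigma}\le w_k(t)\le\Lambda^kk!^{\sigma}.\label{eq:w}
\end{gather}

\section{The single-period problem}\label{se:single}

\subsection{Main result}

Put
\[
 R_K=N\sup_{|\beta|=1}\E[|\beta-\hat\beta|^2].
\]
This quantity does not depend on $N$, as \eqref{eq:var} below shows.

\begin{theorem}\label{thm:main}
Let the process and the regressors be given by any line of Table
\ref{ta:systems}. Put $\sigma=0,1,0,2$ in the Meixner, Poisson, Gamma and
Pascal case, respectively. There is a constant $c>1$, depending only on
the process and on $t_1,t_2$, such that for all $K\ge1$
\begin{equation}\label{eq:main}
 c^{-K}K^{\sigma K}\le R_K\le c^KK^{\sigma K}.
\end{equation}
In particular, \eqref{eq:conv} and \eqref{eq:div} hold with
$u=v=\sigma$. Moreover, $R_K\ge2^K-1$ in all four cases.
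\end{theorem}

The values of $u$ in \cite{Ge} exceed $\sigma$, so the convergence
assertion made there is contained in the theorem. When $\sigma=0$, the
hypothesis of \eqref{eq:div} cannot be met. The last statement of the
theorem then takes its place: exponentially many paths are both necessary
and sufficient.

\subsection{A moment bound for all four cases}

Fix $t>0$ and write $\|p\|^2=\E[p(S_t)^2]$. We use two rescalings of the
polynomials,
\[
 \chi_k=Q_k/\sqrt{w_k},\qquad \phi_k=Q_k/w_k .
\]
Applying \eqref{eq:rec} to either polynomial in $\E[S_tQ_kQ_{k+1}]$ gives
$A_kw_{k+1}=D_kw_k$. Thus \eqref{eq:rec} can be rewritten as
\begin{align}
 x\chi_k&=a_k\chi_{k+1}+B_k\chi_k+a_{k-1}\chi_{k-1},
 \qquad a_k^2=A_kD_k,\label{eq:chi}\\
 D_k\phi_{k+1}&=(x-B_k)\phi_k-A_{k-1}\phi_{k-1}.\label{eq:phi}
\end{align}

\begin{lemma}\label{le:prod}
If $p$ is a real polynomial of degree at most $K$ and $0\le k\le K$, then
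\[
 \|p\,\phi_k\|\le(8e\Lambda^2)^K\|p\|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chi}, multiplication by $x$ acts on the orthonormal system
$(\chi_k)$ as the sum of a diagonal operator and two weighted shifts.
Hence \eqref{eq:lin} gives, for every nonzero polynomial $r$,
\begin{equation}\label{eq:x}
 \|xr\|\le3\Lambda(\deg r+1)\|r\|.
\end{equation}
Let $m_k=\max_{j\le k}\|p\phi_j\|$. For $k<K$ we have
$\deg(p\phi_k)+1\le2K$. Multiply \eqref{eq:phi} by $p$ and use
\eqref{eq:lin} and \eqref{eq:x} to obtain
\[
 \|p\phi_{k+1}\|\le\frac{\Lambda}{k+1}\,
 (6\Lambda K+\Lambda K+\Lambda K)\,m_k=\frac{8\Lambda^2K}{k+1}\,m_k .
\]
The last fraction exceeds $1$, so the same bound holds for $m_{k+1}$.
Since $m_0=\|p\|$,
\[
 m_K\le\frac{(8\Lambda^2K)^K}{K!}\|p\|\le(8e\Lambda^2)^K\|p\|.\qedhere
\]
\end{proof}

Inequality \eqref{eq:x} is the usual norm bound for a truncated Jacobi
matrix, familiar from estimates of the extreme zeros of orthogonal
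polynomials.

\subsection{Proof of the main result}

Let $X=S_{t_1}$ and $Y=h_2(S_{t_2})$, and use the notation of the
preceding subsection with $t=t_1$. Since $\Psi_1$ is diagonal,
$\hat\beta_k$ is the average of $N$ independent copies of $Y\phi_k(X)$.
This variable has mean $\beta_k$ by \eqref{eq:mart} and \eqref{eq:orth}.
As in \cite[(20)]{GY}, it follows that
\begin{equation}\label{eq:var}
 N\,\E[|\beta-\hat\beta|^2]=\sum_{k=0}^K\Var[Y\phi_k(X)].
\end{equation}
The term $k=0$ equals $\Var[Y]$. To bound the terms from above, condition
on the increment $\Delta=S_{t_2}-S_{t_1}$, which is independent of $X$,
and apply Lemma \ref{le:prod} to $p(x)=h_2(x+\Delta)$. This gives
$\E[Y^2\phi_k(X)^2]\le(8e\Lambda^2)^{2K}\E[Y^2]$, and so
\begin{equation}\label{eq:sandwich}
 \Var[Y]\le N\,\E[|\beta-\hat\beta|^2]
 \le(K+1)(8e\Lambda^2)^{2K}\,\E[Y^2].
\end{equation}
If $|\beta|=1$, then
$\E[Y^2]=\sum_k\beta_k^2w_k(t_2)\le\max_{k\le K}w_k(t_2)$. For the test
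vector $\beta=(0,\dots,0,1)^{\mathrm T}$ of \cite{GY} we have
$\Var[Y]=w_K(t_2)$. Now \eqref{eq:w} and $(K/e)^K\le K!\le K^K$ yield
\eqref{eq:main}.

If $N\ge K^{(\sigma+\varepsilon)K}$, then
$R_K=O(K^{(\sigma+\varepsilon/2)K})
=O(N^{(\sigma+\varepsilon/2)/(\sigma+\varepsilon)})=o(N)$.
If $N\le K^{(\sigma-\varepsilon)K}$ and $N\to\infty$, then $K\to\infty$
and $R_K/N\ge(K^\varepsilon/c)^K\to\infty$. This proves \eqref{eq:conv}
and \eqref{eq:div} with $u=v=\sigma$.

For the last statement, take the same test vector and keep only the term
$k=K$ in \eqref{eq:var}. By \eqref{eq:mart} and the conditional Jensen
inequality,
\begin{equation}\label{eq:jensen}
 R_K+1\ge\E[Y^2\phi_K(X)^2]\ge\E[Q_K(X,t_1)^2\phi_K(X)^2]=\|\chi_K^2\|^2 .
\end{equation}
By \eqref{eq:chi}, the leading coefficient of $\chi_k$ is
$1/(a_0\cdots a_{k-1})$. The component of $\chi_K^2$ along $\chi_{2K}$ is
therefore $\prod_{j<K}a_{K+j}/a_j$. In each line of Table \ref{ta:rec} the
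ratio $a_k^2/(k+1)=A_kD_k/(k+1)$ is nondecreasing, whence
\[
 \|\chi_K^2\|^2\ge\prod_{j=0}^{K-1}\frac{a_{K+j}^2}{a_j^2}
 \ge\prod_{j=0}^{K-1}\frac{K+j+1}{j+1}\ge2^K .
\]
Theorem \ref{thm:main} is proved.\qed

\subsection{Side remark: The published exponents}

Take $N=K^{3K}$ with $K\to\infty$. All four values of $v$ in \cite{Ge} are
at least $4$, so \cite[Theorem~4]{Ge} asserts that the worst-case error
tends to infinity. Since $\sigma\le2$, Theorem \ref{thm:main} shows that
it tends to zero.

The discrepancy comes from the formulas (5.3)--(5.6) of \cite{Ge} for the
coefficients in $Q_k^2=\sum_id_{ki}Q_i$. In the Poisson case $Q_k$ has
leading coefficient $(-1)^k$, so that $d_{k,2k}=1$. Formula (5.3) gives
$(2k)!\,t^{2k}$ instead, and the lower bound in \cite[Section 5.2]{Ge}
rests on this value. In the other cases, leading coefficients show that
$d_{k,2k}$ is $1$ (Pascal) or $\binom{2k}{k}$ (Meixner and Gamma), while
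the printed values again contain extra factorials.

The exponent $\sigma$ does depend on how the regressors are scaled. If
$Q_k$ is replaced by $k!\,Q_k$ in the Meixner and Gamma cases, then
$\phi_k$ is divided by $k!$ and $w_k$ is multiplied by $k!^2$. Thus
\eqref{eq:sandwich} persists and gives $u=v=2$. With this scaling, the
critical order $\log N/\log\log N$ announced in \cite[Table 1]{Ge} holds
for all four processes, although $N=K^{3K}$ remains a counterexample to
the printed values of $v$.

\section{The exact rate in the Meixner and Gamma cases}\label{se:exact}

For the Poisson and Pascal processes, \eqref{eq:main} determines the
critical degree up to a factor $1+o(1)$. The following supplement gives
the same precision for the other two.

\begin{proposition}\label{prop:exact}
Put $\rho=3$ for the Gamma process and
$\rho=1+2\max\{\cos(\zeta/2),\sin(\zeta/2)\}$ for the Meixner process.
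Then $R_K^{1/K}\to\rho^4$ as $K\to\infty$.
\end{proposition}

The tools are standard. We apply Cauchy's estimate to the generating
function, and we test against exponentials, as one does to show that
Gaussian hypercontractivity is sharp \cite[Chapter 5]{Ja}. For the
ordinary Laguerre polynomials ($t=1$), the fourth moments that appear
below count block derangements; see Vidunas \cite{Vi} for exact formulas
and asymptotics.

\begin{proof}
Let $\nu_k(t)=\E[Q_k(S_t,t)^4]^{1/4}$. By \eqref{eq:jensen},
\eqref{eq:var} and the Cauchy--Schwarz inequality,
\[
 \frac{\nu_K(t_1)^4}{w_K(t_1)^2}-1\le R_K\le
 \sum_{j,k=0}^K\frac{\nu_j(t_2)^2\,\nu_k(t_1)^2}{w_k(t_1)^2}.
\]
As $w_k(t)^{1/k}\to1$ and $\rho>1$, it is enough to prove
$\nu_k(t)^{1/k}\to\rho$ for each $t>0$.

For $|z|<1$ we have
$g(x,z):=\sum_kQ_k(x,t)z^k=f(z)^te^{xU(z)}$
\cite[Sections 9.7, 9.12]{KLS}, and the densities in Table
\ref{ta:systems} give $\mu(\theta):=\E[e^{\theta S_t}]$ for $\theta$ in an
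interval $J$. These data, and an auxiliary function $Z$, are as follows.
\[
\begin{array}{c|c|c}
 &\text{Gamma}&\text{Meixner}\\ \hline
 f(z)&(1-z)^{-1}&(1-ze^{i\zeta})^{-1}(1-ze^{-i\zeta})^{-1}\\
 U(z)&z/(z-1)&i\log(1-ze^{i\zeta})-i\log(1-ze^{-i\zeta})\\
 \mu(\theta)&(1-\theta)^{-t}&(\sin\zeta/\sin(\zeta+\theta/2))^{2t}\\
 J&(-\infty,1)&(-2\zeta,\,2\pi-2\zeta)\\
 Z(\theta)&\theta/(\theta-1)&\sin(\theta/2)/\sin(\zeta+\theta/2)
\end{array}
\]
Substitution shows that $Z(U(z))=z$ for $|z|<1$ and that, for
$\theta\in J$ and small $z$,
\[
 \E[g(S_t,z)e^{\theta S_t}]=f(z)^t\mu(\theta+U(z))
 =\mu(\theta)(1-zZ(\theta))^{-\kappa t},
\]
with $\kappa=1$ (Gamma) or $\kappa=2$ (Meixner). In the Meixner case, both
facts follow from the identity
$\sin(\alpha+U(z)/2)=f(z)^{1/2}(\sin\alpha-z\sin(\alpha-\zeta))$.
Cauchy's formula on a small circle and Fubini's theorem allow us to
compare coefficients, which gives
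\begin{equation}\label{eq:tilt}
 \E[Q_k(S_t,t)e^{\theta S_t}]=\mu(\theta)\,w_k(t)\,Z(\theta)^k,
 \qquad\theta\in J.
\end{equation}

Let $\eta(\theta)=\theta$ (Gamma) or $\eta(\theta)=\sin(\theta/2)$
(Meixner). For each finite endpoint $\tau$ of $J$ we have
$|Z(\theta)|=|\eta(\theta)/\eta(\tau-\theta)|$. The number
$\rho_\tau=\eta(3\tau/4)/\eta(\tau/4)$ equals $3$ or $1+2\cos(\tau/4)$,
respectively. Hence $\rho_\tau>1$ and $\rho=\max_\tau\rho_\tau$.

For the lower bound, let $4\theta/3\in J$. H\"older's inequality applied
to \eqref{eq:tilt} gives
\[
 \nu_k(t)\ge\mu(4\theta/3)^{-3/4}\mu(\theta)\,w_k(t)\,|Z(\theta)|^k .
\]
Thus $\liminf_k\nu_k(t)^{1/k}\ge|Z(\theta)|$, and
$|Z(\theta)|\to\rho_\tau$ as $\theta\to3\tau/4$.

For the upper bound, note that $|\eta(x+iy)|^2=\eta(x)^2+|\eta(iy)|^2$ for
real $x,y$. Therefore
\[
 |Z(\tau/4+iy)|^2=
 \frac{\eta(\tau/4)^2+|\eta(iy)|^2}{\eta(3\tau/4)^2+|\eta(iy)|^2}
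 \ge\rho_\tau^{-2}\ge\rho^{-2}.
\]
Fix $0<r<1/\rho$. Since $Z(U(z))=z$, the compact interval
$\{4\operatorname{Re}U(z):|z|\le r\}$ contains no endpoint of $J$. It
contains $0$, so it lies in $J$. Hence $\E[|g(S_t,z)|^4]$ is bounded on
$|z|=r$, and Cauchy's formula with Minkowski's inequality yields
$\nu_k(t)=O(r^{-k})$. Letting $r\uparrow1/\rho$ finishes the proof.
\end{proof}

\section{Conclusion}

Slow worst-case convergence does occur for the four processes studied by
Gerhold \cite{Ge}: each of them needs at least exponentially many paths.
The three-term recurrence suffices to see this and to find the right
exponents. With the standard regressors, the Meixner and Gamma processes
have the same critical order $\log N$ as Brownian motion. For the Poisson
and Pascal processes, the further loss of a factor $\log\log N$ is
accounted for by the variance of the payoff alone.

\end{document}
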